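# Conditionally Tight Width Bounds for Record-Edit Resolution and Field Protection

Claude

*Autonomous unpublished manuscript*

## Abstract

When missing and incorrect fields share a corruption budget $b$, a few edits can change the labels that a record supports. For worlds described by a branching program of width $w$, Anonymous (2026) finds the cheapest change within $a$ edits using $\min\{b+2,2a+1\}^w$ states per layer, and compares field protections by enumeration. We study how much narrow programs can help with either task.

Our sharpest results assume cumulative validity: the initial damage plus the edit budget fits within $b$. Let the slack $s$ be $b-a$ minus the number of missing fields, and put $\beta=\min\{s+2,\lfloor a/2\rfloor+1\}$. Up to polynomial factors, whether ambiguity can be resolved is decidable in time $\beta^w$. Under SETH, the base $s+2$ is optimal for every fixed $s$. For all fixed $a\ge2$ and $s\ge0$, a minimum protection can be found in time $2^{O(\beta^w/\sqrt w)}$, and ETH excludes $2^{o(\beta^w/\sqrt w)}$. Without validity, the corresponding base for protection is $2\lfloor a/2\rfloor+1$, and our exponents differ by a factor $w$. When budgets are part of the input, protection is NP-hard to approximate within any constant already at width four.

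## 1 Introduction

An audit report lists the labels of all worlds that could explain a damaged record. Someone who edits the record may turn this report into a chosen definite answer. The auditor therefore wants to know whether such an edit exists, and how few fields must be locked to prevent it.

Anonymous (2026) formulates both questions for a shared corruption budget. Theorem 4 of that paper answers the first on an ordered branching program of width $w$, in $O(rw\nu^w)$ operations for $r$ fields and $\nu=\min\{b+2,2a+1\}$. The paper gives no matching lower bound in $w$, and it answers the second question by exhaustive search on small domains. It thus leaves open whether $\nu$ is the right base and whether narrow programs make protection tractable.

Our approach is to cut the record in two. The prefix supplies a vector of distances, and the suffix demands a lower bound on that vector. An edit spent on one side is unavailable on the other, so the relevant values form a smaller box than the known analysis suggests. Searching for an edit requires remembering one point of this box. Searching for a protection requires remembering a down-set. We then construct programs that use a largest antichain of such a box, with width overhead depending only on the edit budget.

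Table 1 lists the results. An instance is *valid* if its center is ambiguous and satisfies the cumulative damage guarantee (Section 3). With $m$ missing fields, put

$$s=b-a-m,\qquad \beta=\min\{s+2,\lfloor a/2\rfloor+1\},\qquad \mu=2\lfloor a/2\rfloor+1. \tag{1}$$

**Table 1: Running times, omitting polynomial factors. Protection concerns a singleton target.**

| Query | Instances | Achieved | Excluded |
|---|---|---|---|
| Resolvability | Valid, fixed $s$ | $\beta^w\le(s+2)^w$ | $(s+2-\varepsilon)^w$ (SETH) |
| Change radius | Feasible centers | $\min\{b+2,\mu\}^w$ | $\nu^{(1-\varepsilon)w}$ (SETH) |
| Protection | Valid, fixed $a\ge2$ and $s$ | $2^{O(\beta^w/\sqrt w)}$ | $2^{o(\beta^w/\sqrt w)}$ (ETH) |
| Protection | All, fixed $a\ge2$ | $2^{O(\mu^w\sqrt w)}$ | $2^{o(\mu^w/\sqrt w)}$ (ETH) |
| Protection | Valid, $w=4$, unbounded budgets | Decision in NP | Polynomial-time constant-factor approximation (P $\ne$ NP) |

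## 2 Related Work

**Record edits and explanations.** The model, the distance-profile recurrence and the sufficiency of deletions under cumulative validity are due to Anonymous (2026). Protection resembles a minimum abductive explanation, which is a smallest feature set meeting every label-changing edit. Such explanations are fixed-parameter tractable in the width of a complete ordered decision diagram (Ordyniak et al., 2024). Theorem 4 shows that this does not extend to reports under shared budgets unless P = NP.

**Distances to represented sets.** Ng et al. (2015) show that a radius-$b$ neighbourhood of an $n$-state nondeterministic automaton can need about $(b+2)^n$ deterministic states. Their construction uses an additive distance over an alphabet that grows with $n$. Abboud et al. (2023) prove SETH lower bounds for finding a string far from an explicit list. Our bounds concern running time in the width of a binary deterministic program. The variable grouping in our SETH reduction follows Pătraşcu & Williams (2010) and Lokshtanov et al. (2018).

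**Doubly exponential dependence.** Foucaud et al. (2024) use Sperner families as short names to prove doubly exponential treewidth bounds for problems in NP. We borrow that idea. Their bounds leave a constant in the upper exponent unspecified. For valid instances with fixed $a$ and $s$, we determine the logarithm of the parameter dependence up to a constant factor. Representing monotone sets of states by antichains is standard in automata algorithms (De Wulf et al., 2006).

**Interdiction.** Blocking all solutions of an NP-complete problem is often $\Sigma_2^p$-complete (Grüne & Wulf, 2025). At fixed width our inner problem is polynomial, as in knapsack interdiction with unary numbers. Caprara et al. (2014) prove that problem NP-complete using Sidon sequences. Our width-four reduction adapts their numerical encoding.

## 3 Record Model and Protection Queries

A *program* has layers $Q_0,\dots,Q_r$ of at most $w$ nodes each and a root in $Q_0$. Each node of $Q_{j-1}$ has one successor in $Q_j$ for each value of bit $j$. Terminals carry $0$, $1$ or $\bot$. A *world* is a word $u\in\{0,1\}^r$ whose terminal carries a label $y(u)\in\{0,1\}$.

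A *record* is a word $o\in\{0,1,\mathtt M\}^r$, where $\mathtt M$ marks a missing value. Its distances and its report are

$$d(u,o)=|\{j:o_j\ne u_j\}|,\qquad G_b(o)=\{y(u):u\text{ is a world and }d(u,o)\le b\}.$$

A missing field therefore costs one unit against every world.

An instance consists of a program, a center $o_0$, editable fields $E\subseteq[r]$, and nonnegative integer budgets $a\le|E|$ and $b\le r$. The center is *feasible* if its report is nonempty. Write $S(o)=\{j:o_j\ne o_{0j}\}$. A record is *allowed* if $S(o)\subseteq E$ and its cost $|S(o)|$ is at most $a$.

The radius $\rho_T$ is the least cost of an allowed record with report $T$. The change radius $\rho^*$ is the minimum of $\rho_T$ over nonempty $T\ne G_b(o_0)$. Empty minima are $\infty$.

**Protection.** By symmetry, we take the singleton target to be $\{1\}$. An allowed record with this report is *successful*. A *protection* is a set $P\subseteq E$ that meets $S(o)$ for every successful $o$. We seek a smallest protection, or a statement that none exists.

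**Valid instances.** An instance is *valid* if $G_b(o_0)=\{0,1\}$ and some world $u^\star$ satisfies $d(u^\star,o_0)+a\le b$. This is the cumulative guarantee of Anonymous (2026), at an ambiguous center. We name the labels so that $y(u^\star)=1$. The world $u^\star$ survives every allowed edit, so $\rho^*=\rho_{\{1\}}$. The slack in (1) is nonnegative. *Resolvability* asks whether $\rho^*<\infty$.

**Complexity assumptions.** SETH states that for every $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT on $N$ variables has no $O(2^{(1-\delta)N})$ algorithm (Impagliazzo & Paturi, 2001). We use ETH through one consequence: Vertex Cover has no $2^{o(N)}$ algorithm, where $N$ counts vertices and edges together (Impagliazzo et al., 2001). We write poly for a polynomial in the input length. Its degree does not depend on any parameter that is part of the input.

## 4 Clipped Profiles and Computational Boundaries

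We first reduce the information that crosses a cut. One construction then limits further improvement for both resolution and protection. A separate construction treats constant width.

### 4.1 A smaller base for resolution

**Theorem 1 (Clipped profiles).** *On every instance, the singleton radii are computable in time $\min\{b+2,\mu\}^w\,\mathrm{poly}$, and so is $\rho^*$ if the center is feasible. On valid instances, resolvability is decidable in time $\beta^w\,\mathrm{poly}$, and $\rho^*$ is computable in time $(\lfloor a/2\rfloor+1)^w\,\mathrm{poly}$.*

**Why the box shrinks.** A prefix with $i$ edits moves each distance by at most $i$. Its suffix moves each demand by at most $a-i$. Values outside the overlap of these ranges either always fail or always suffice. On valid instances, deletions suffice, so each range extends in only one direction. We may also spend all $a$ deletions, after which only $s$ mismatches are tolerated (Appendix A).

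The W[1]-hard instances in Theorem 3 of Anonymous (2026) have a complete factual center and $a=b$, so their slack is zero. In that regime, resolvability takes time $2^w\,\mathrm{poly}$ however large the budgets are.

### 4.2 Realizing arbitrary comparisons

A *selection system* has integers $k,t\ge1$ and $\ell\ge2$, and an ordered list of $n>\ell$ options. Option $\alpha$ carries two vectors $\mathrm{in}_\alpha,\mathrm{out}_\alpha\in\{0,\dots,t\}^k$. A *selection* is a set of $\ell$ options in which $\mathrm{out}_\alpha\ge\mathrm{in}_{\alpha'}$ holds coordinatewise whenever $\alpha<\alpha'$.

**Proposition 1 (Selections as edits).** *Given a selection system and an integer $x\ge0$, one can construct an instance with the following properties. Its editable fields are partitioned into gates $\Gamma_1,\dots,\Gamma_n$ of a common size $\gamma$, and $n+x$ spare fields. Its edit budget is $a=\ell\gamma+x$ and its width is at most $k+3a+9$. The sets $S(o)$ of successful records are exactly the unions of the gates of a selection with $x$ spare fields. There are three versions:*

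- *(a) $\gamma=t$, and the instance is valid with any prescribed slack $s\ge t-1$.*
- *(b) $\gamma=t$, and the instance is valid with a complete center and slack $t+2$.*
- *(c) For even $t$, $\gamma=t/2$, and the center has report $\{0\}$.*

*The construction takes time polynomial in $n,k,t,x$ and, in version (a), $s$.*

Each coordinate uses a single node per layer. This matters because two nodes per coordinate would give only the square root of the correct base. Appendix B gives the construction.

**Theorem 2 (Limits for resolution).** *Assume SETH, and let $0<\varepsilon<1$.*

1. *For every fixed $s\ge0$, resolvability of valid instances with slack $s$ has no $(s+2-\varepsilon)^w\,\mathrm{poly}$ algorithm.*
2. *Resolvability of valid instances with complete centers has no $(b+2)^{(1-\varepsilon)w}\,\mathrm{poly}$ algorithm. In particular, $\rho^*$ cannot be computed in time $\nu^{(1-\varepsilon)w}\,\mathrm{poly}$.*

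Thus the base $\nu$ can be lowered, but the exponent $w$ cannot be reduced by a constant factor (Appendix C.1).

### 4.3 Protection costs a second exponential

**Theorem 3 (Width dependence of protection).** *Fix $a\ge2$.*

1. *For every fixed $s\ge0$, minimum protection on valid instances with slack $s$ is computable in time $2^{O(\beta^w/\sqrt w)}\,\mathrm{poly}$. Under ETH, it has no $2^{o(\beta^w/\sqrt w)}\,\mathrm{poly}$ algorithm.*
2. *On all instances with edit budget $a$, minimum protection is computable in time $2^{O(\mu^w\sqrt w)}\,\mathrm{poly}$. Under ETH, it has no $2^{o(\mu^w/\sqrt w)}\,\mathrm{poly}$ algorithm.*

**Why the bounds meet.** For fixed $\beta\ge2$, a largest antichain of $\{0,\dots,\beta-1\}^w$ has order $\beta^w/\sqrt w$. The logarithm of the number of down-sets has the same order. The algorithm stores down-sets (Appendix A.4). The lower bound uses an antichain to name the vertices and edges of a graph (Appendix C.2).

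**Scope.** The hard instances for Theorems 2 and 3 contain noneditable fields. Except in Theorem 2(2), they also contain many missing fields, so $b$ grows even when $a$ and $s$ are fixed. The algorithms allow arbitrary editable sets and any number of missing fields.

### 4.4 Constant width does not make protection tractable

At fixed width, singleton radii are computable in polynomial time for all budgets. Protection remains hard, even with every field recorded and editable.

**Theorem 4 (Hardness at width four).** *With budgets part of the input, deciding whether a protection of a given size exists is NP-complete on programs of width four. Approximating its minimum size within any constant factor is NP-hard. Both statements hold for valid instances in which every binary word is a world, $o_0=0^r$ and $E=[r]$.*

Two nodes restrict how many blocks of fields an edit may touch. A third node and the edit budget together enforce an exact sum. The fourth node collects all remaining worlds (Appendix D).

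## 5 Conclusion

Under cumulative validity and SETH, the slack determines the optimal base for resolvability. With fixed edit budget and slack, ETH also determines the doubly exponential cost of protection. Narrow programs therefore help much less with choosing a protection than with checking one.

We leave open the factor $w$ in Theorem 3(2), the exact base for radii when only $b$ is fixed, and protection at widths two and three.

## A Algorithms from Clipped Profiles

### A.1 Deletions on valid instances

Let $K=\{j\in E:o_{0j}\ne\mathtt M\}$. For $D\subseteq K$, let $o^D$ be the center with $D$ erased, and put

$$f(D)=\min_{u:\,y(u)=0}\big|\{j\notin D:o_{0j}=1-u_j\}\big|.$$

Call $D$ *successful* if $o^D$ is successful, and *full* if in addition $|D|=a$. Part 1 below is the argument behind Corollary 1 of Anonymous (2026).

**Lemma 1.** *On a valid instance:*

1. *If $o$ is successful, then so is the deletion set $S(o)\cap K$.*
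2. *If $D$ is successful, $D\subseteq D'\subseteq K$ and $|D'|\le a$, then $D'$ is successful.*
3. *$D$ is successful exactly when $|D|\le a$ and $|D|+f(D)\ge a+s+1$.*

*Proof.* The world $u^\star$ survives every allowed edit, so success only requires excluding label zero. Erasing a field never decreases a distance. This proves part 2. It also proves part 1, because erasing $S(o)$ in $o$ gives $o^{S(o)\cap K}$. For part 3, the nearest label-zero world is at distance $m+|D|+f(D)$ from $o^D$, and $b=m+a+s$. □

Consequently, a set $U\subseteq K$ with $|U|\ge a$ contains a successful set exactly when it contains a full one. If $|U|<a$, it contains a successful set exactly when $U$ itself is successful.

### A.2 Keys at a cut

We treat two searches together.

- In the *deletion search*, the instance is valid. Candidates are deletion sets of size at most $a$, and full sets are accepted. Put $\eta=\beta$.
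- In the *general search*, candidates are allowed records, and successful records are accepted. Put $\eta=\min\{b+2,\mu\}$.

Cutting a candidate after field $j$ gives a prefix and a suffix.

**Lemma 2 (Exchange).** *At each cut, every prefix has a polynomial-time computable set of keys $(\theta,\xi)$, possibly empty, with the following properties.*

1. *The type $\theta$ determines the prefix cost. There are at most $a+1$ types in the deletion search and at most $(a+1)(2a+1)w$ in the general search.*
2. *For each type, the vectors $\xi$ lie in a fixed product of at most $w$ integer intervals, each with at most $\eta$ elements.*
3. *If a prefix $\pi$ followed by a suffix $\sigma$ is accepted, then $\pi$ has a key $(\theta,\xi)$ such that $\pi'\sigma$ is accepted for every prefix $\pi'$ having a key $(\theta,\xi')$ with $\xi'\ge\xi$.*

*Proof.* Discard unreachable nodes. Call a node of $Q_j$ *relevant* if it can reach a label-zero terminal. Let $i$ be the prefix cost. A bar denotes a value at the unedited center, and all intervals consist of integers.

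*Deletion search.* Count mismatches only in fields that are neither missing nor deleted. Let $p(q)$ be the least count on a path from the root to $q$. Let $g(q)$ be the least count on a path from $q$ to a label-zero terminal. Then $f=\min_q(p(q)+g(q))$. The candidate is accepted exactly when the suffix has $a-i$ deletions and

$$p(q)\ge z(q)\quad\text{for every relevant }q, \tag{2}$$

where $z(q)=s+1-g(q)$. A deletion lowers a count by zero or one, and counts are nonnegative. Hence

$$p(q)\in X_q=[\max\{0,\bar p(q)-i\},\ \bar p(q)],$$
$$z(q)\in Y_q=[\bar z(q),\ \min\{s+1,\bar z(q)+a-i\}].$$

It follows that $|X_q\cap Y_q|\le\min\{i+1,\,a-i+1,\,s+2\}\le\beta$. The prefix has the single type $i$.

*General search.* Define $p$ and $g$ using the distance $d$, and put $z(q)=b+1-g(q)$. Label zero is excluded exactly when (2) holds. An edit changes a distance by at most one, and the suffix has at most $a-i$ edits. Hence

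$$p(q)\in X_q=[\max\{0,\bar p(q)-i\},\ \bar p(q)+i],$$
$$z(q)\in Y_q=[\bar z(q)-(a-i),\ \min\{b+1,\bar z(q)+a-i\}].$$

Now $|X_q\cap Y_q|\le\min\{2i+1,\,2(a-i)+1,\,b+2\}\le\eta$. The prefix has a type $(i,q,p(q))$ for each reachable node $q$, whether or not it is relevant. For fixed $i$ and $q$, there are at most $2a+1$ values of $p(q)$. This proves part 1.

*Clipping.* In both searches, a prefix has no key if $p(q)<\min Y_q$ for some relevant $q$. Otherwise, pair each of its types with the vector

$$\xi(q)=\min\{p(q),\max Y_q\}\qquad(q\text{ relevant}).$$

If $\max Y_q<\min X_q$, this coordinate is constant. Otherwise it lies in $X_q\cap Y_q$. This proves part 2.

Suppose $\pi\sigma$ is accepted. By (2), $\pi$ has keys and $\xi\ge z$. A prefix $\pi'$ as in part 3 has the same cost, and its profile satisfies $p'\ge\xi'\ge\xi\ge z$ on relevant nodes. This completes the proof for the deletion search.

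For the general search, choose the type whose node $q$ lies on the path of a surviving label-one world. Since $p'(q)=p(q)$, some label-one world through $q$ also survives in $\pi'\sigma$. □

### A.3 Resolution and radii

*Proof of Theorem 1.* Process the fields from left to right. Extend every stored prefix in all permitted ways, compute the keys, and keep one prefix for each key. Each layer stores at most $\eta^w\,\mathrm{poly}$ prefixes.

Suppose an accepted candidate of some cost exists. By Lemma 2 and induction on the layer, a stored prefix extends to an accepted candidate of the same cost. Testing the final stored candidates therefore gives the least accepted cost.

The general search computes either singleton radius. Their minimum is $\rho^*$ at an ambiguous center. At a center with report $\{0\}$, a nonempty change occurs exactly when a label-one world becomes compatible. The same search finds its least cost if we drop condition (2) and use empty vectors $\xi$. Report $\{1\}$ is symmetric.

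On a valid instance with $|K|\ge a$, the deletion search decides resolvability by Lemma 1. If $|K|<a$, test $D=K$ directly. Lowering the edit budget preserves validity, so running this test for every budget up to $a$ computes $\rho^*$. Each run has base at most $\lfloor a/2\rfloor+1$. □

### A.4 Protection

**Lemma 3 (Counting down-sets).** *For fixed $\eta\ge2$, a product of at most $w$ chains, each with at most $\eta$ elements, has $2^{O(\eta^w/\sqrt w)}$ down-sets.*

*Proof.* We derive this known estimate from the Boolean case. Hansel (1966) proves that $\{0,1\}^\Delta$ has at most $3^{\binom{\Delta}{\lfloor\Delta/2\rfloor}}$ down-sets. The binomial coefficient is at most $2^\Delta/\sqrt{\Delta+1}$.

It suffices to treat $[\eta]^w$. Partition $[\eta]$ into consecutive pairs and at most one singleton. This partitions $[\eta]^w$ into Boolean cubes, and a down-set is determined by the down-sets it induces on them.

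The cube containing a uniformly random point has dimension $\Delta\sim\mathrm{Bin}(w,\phi)$ for some $\phi\ge2/3$. The base-three logarithm of the number of down-sets is therefore at most

$$\eta^w\,\mathbb E\big[(\Delta+1)^{-1/2}\big]\le\eta^w\sqrt{\mathbb E\big[(\Delta+1)^{-1}\big]}\le\frac{\eta^w}{\sqrt{\phi(w+1)}}.\qquad\square$$

*Proof of the upper bounds in Theorem 3.* We first find a largest set of unprotected fields that permits no accepted candidate. These sets range over subsets of $K$ in the deletion search and subsets of $E$ in the general search.

For such a set $U$ within the first $j$ fields, consider all prefixes that change only fields in $U$. Its *signature* lists, for each type, the down-set generated by their key vectors in that type's box.

Suppose $U$ and $U'$ have the same signature. By Lemma 2(3), for every set $V$ of later fields, $U\cup V$ permits an accepted candidate exactly when $U'\cup V$ does. We can therefore process fields from left to right, keeping one largest set for each signature. At the end, test each stored set with the search of Appendix A.3.

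Keys depend only on the cost and the profile $p$. A signature can thus be computed by listing the attainable pairs (cost, profile), layer by layer. There are at most $(a+1)(2a+1)^w$ such pairs per layer.

For fixed $a$, the deletion search has $O(1)$ types and the general search has $O(w)$. Lemma 3 bounds their numbers of signatures by $2^{O(\beta^w/\sqrt w)}$ and $2^{O(\mu^w\sqrt w)}$, respectively. These bounds absorb the factor $(2a+1)^w$. In the general search, the complement in $E$ of the resulting set is a minimum protection. If no set passes the final test, no protection exists.

In the valid case, Lemma 1(1) shows that missing fields need no protection. We want a largest $U\subseteq K$ containing no successful deletion set. The computation gives a largest set containing no full set. If its size is at least $a$, it is the required set by Lemma 1.

Otherwise the required set has size below $a$. A set $U$ of that size qualifies exactly when $|U|+f(U)\le a+s$. For each size, the least value of $f(U)$ is found by a shortest-path computation on triples (layer, node, number of deletions). This takes polynomial time. In either case, return $K\setminus U$. □

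## B From Selections to Narrow Programs

*Proof of Proposition 1.* The three versions use the following constants. Here $c$ is the weight of a copy instruction and $\omega$ is an offset shared by all label-zero paths.

| Version | $\lambda$ | $\gamma$ | $c$ | Initial payments for $F,C_0,H_0$ | $\omega$ |
|---|---|---|---|---|---|
| (a) | 1 | $t$ | 0 | $t,\ t-1,\ t-1$ | $s+1-t$ |
| (b) | 1 | $t$ | 1 | $t+2,\ t+1,\ t+1$ | $3$ |
| (c) | 2 | $t/2$ | 0 | $0,\ \ell,\ x$ | $-t$ |

In every version, $\lambda\gamma=t$.

**Weights.** Every recorded field of the center is zero, and all editable fields are recorded. For $S\subseteq E$, consider the record $o$ that erases $S$ when $\lambda=1$ and flips $S$ to one when $\lambda=2$.

Give every 0-edge of the program weight zero. Give a 1-edge weight zero at a field missing in the center, weight $1-\lambda$ at a field of $S$, and weight one elsewhere. Checking each field gives

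$$d(u,o)=m+|S|+(\text{weight of the path of }u). \tag{3}$$

**Tracks.** Each layer has one node for each of the following tracks:

- the root track $Z$, the label-zero track $F$, and an absorbing track $\bot$;
- registers $R_1,\dots,R_k$ and temporary tracks $I,O$;
- gate counters $C_0,\dots,C_\ell$ and $C'_0,\dots,C'_\ell$;
- spare counters $H_0,\dots,H_x$;
- in version (c), survivor counters $V_0,\dots,V_a$.

The width is at most $k+2\ell+x+a+9\le k+3a+9$. We use the conventions $C_{\ell+1}=H_{x+1}=F$ and $V_{a+1}=\bot$.

**Fields.** Unless stated otherwise, a track continues on bit zero and goes to $\bot$ on bit one. Each of the following instructions is one noneditable field.

- *Pay $T$.* The field is recorded. Track $T$ continues on one and goes to $\bot$ on zero. This adds weight one.
- *Copy $T$ to $T'$.* The field is missing if $c=0$ and recorded if $c=1$. Track $T$ continues on zero and goes to $T'$ on one. Changing tracks adds weight $c$.
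- *Move $T$ to $T'$.* The field is recorded. Track $T$ goes to $T'$ on zero, at no weight.

There are two kinds of editable field.

- At a *gate field*, $I$ and $O$ continue on one and go to $\bot$ on zero. Each $C_i$ continues on zero and goes to $C'_i$ on one, for $0\le i\le\ell$.
- At a *spare field*, each $H_i$ continues on zero and goes to $H_{i+1}$ on one, for $0\le i\le x$.

In version (c), at every editable field, each $V_i$ continues on zero and goes to $V_{i+1}$ on one.

**The program.** Start by copying $Z$ to each of $F,C_0,H_0$, and pay these tracks the numbers of times in the table. In version (c), also copy $Z$ to $V_0$ and pay $V_0$ exactly $a-1$ times. Then append the following fields for each option $\alpha$, in order.

1. *Read.* For $v=0,\dots,t$, copy $R_i$ to $I$ for every $i$ with $\mathrm{in}_\alpha(i)=v$, and then pay $I$ once if $v<t$.
2. *Gate.* Copy $Z$ to $O$. Append the $\gamma$ gate fields of $\Gamma_\alpha$. Move $I$ to $F$, and move each $C'_i$ to $C_{i+1}$.
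3. *Write.* For $v=0,\dots,t$, copy $O$ to $R_i$ for every $i$ with $\mathrm{out}_\alpha(i)=v$, and then pay $O$ once. After this loop, move $O$ to $\bot$.

Next append the set $W$ of $n+x$ spare fields. In version (a), finish by paying $F$ another $s+1-t$ times.

Terminal $F$ has label zero. Label one belongs to $Z$ in versions (a) and (b), and to $V_a$ in version (c). All other terminals carry $\bot$.

**Label-zero paths.** Let $\tau$ be the number of gates that meet $S$. Put $e_\alpha=|\Gamma_\alpha\setminus S|$ and $v^+=\max\{v,0\}$. A path that reads one at $h$ editable fields, of which $e$ lie outside $S$, receives weight $(1-\lambda)h+\lambda e$ from them. There are four ways to reach $F$.

1. The direct path from $Z$ reads no editable ones. Its weight is $\omega+t$.
2. A gate-counter path reads a single one in each of $\ell+1$ different gates. The least weight of such a path is $\omega+t-1+\lambda(\ell+1-\tau)^+$.
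3. A spare-counter path reads ones in $x+1$ spare fields. The least weight is $\omega+t-1+\lambda(x+1-|S\cap W|)^+$.
4. A register path follows $Z,O,R_i,I,F$. It reads ones throughout two gates $\alpha<\alpha'$ and makes three copies. It pays $\mathrm{out}_\alpha(i)$ times on $O$ and $t-\mathrm{in}_{\alpha'}(i)$ times on $I$. Its weight is
$$\omega+t+\mathrm{out}_\alpha(i)-\mathrm{in}_{\alpha'}(i)+\lambda(e_\alpha+e_{\alpha'}).$$
Every triple $(\alpha,\alpha',i)$ with $\alpha<\alpha'$ gives such a path.

Let $\Phi(S)$ be the least weight of a label-zero path. The direct path gives $\Phi(S)\le\omega+t$. We claim that

$$|S|=a\quad\text{and}\quad\Phi(S)=\omega+t \tag{4}$$

holds exactly for the sets described in the proposition.

The counter paths all have weight at least $\omega+t$ exactly when $\tau\le\ell$ and $|S\cap W|\le x$. Together with $|S|=\ell\gamma+x$, these conditions say that $S$ consists of $\ell$ whole gates and $x$ spare fields.

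For such a set, $\lambda e_\alpha$ is zero at a chosen gate and $t$ at every other gate. A register path through an unchosen gate therefore has weight at least $\omega+t$. For chosen gates $\alpha<\alpha'$, all register paths have at least this weight exactly when $\mathrm{out}_\alpha\ge\mathrm{in}_{\alpha'}$. This proves the claim.

**Versions (a) and (b).** Set $b=m+a+s$, noting that $s+1=\omega+t$. In version (b), $m=0$. The world $0^r$ has label one and is at distance $m\le b-a$ from the center. The direct label-zero world is at distance $m+s+1\le b$. Hence the instance is valid with slack $s$.

Here $f=\Phi\le s+1$. By Lemma 1(3), a deletion set is successful exactly when it satisfies (4). Since $K=E$, Lemma 1(1) shows that successful records have no other changed-field sets.

**Version (c).** Set $b=m+a-1$. A label-one world has $a-1$ paid ones and exactly $a$ editable ones, and every $a$-subset of $E$ occurs. Each such world is at distance $b+a$ from the center. An allowed record therefore supports label one exactly when it flips $a$ editable fields to one.

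By (3), that record excludes label zero exactly when $m+a+\Phi(S)>b$. This means $\Phi(S)\ge0=\omega+t$, which is (4). Finally, the direct world is at distance $m\le b$ from the center, so the initial report is $\{0\}$. □

## C Conditional Lower Bounds

A *level* of $\{0,\dots,t\}^k$ is the set of vectors with a given coordinate sum. Within a level, coordinatewise dominance is equality. For fixed $t\ge1$, Chebyshev's inequality places at least half of all vectors in $O(\sqrt k)$ levels. Some level therefore has size

$$\Omega\big((t+1)^k/\sqrt k\big). \tag{5}$$

### C.1 Resolution

*Proof of Theorem 2.* **Construction.** Take a $\kappa$-CNF formula on $N$ variables, and constants $h>\kappa$ and $t\ge1$ to be chosen below. Split the variables into $h$ groups of size at most $\lceil N/h\rceil$. By (5), the assignments of a group can be encoded injectively in one level of $\{0,\dots,t\}^{k_0}$, where

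$$k_0=\frac{N}{h\log_2(t+1)}+O(\log N).$$

Put $\ell=\binom h\kappa$. Use $k_0$ coordinates for each group, and one further coordinate for each set $J$ of $\kappa$ groups. Thus $k=hk_0+\ell$.

For each $J$, create one option for every assignment to its groups that satisfies all clauses contained in them. List the options in any order, with the following vectors.

- On the coordinates of a group in $J$, both in and out equal the code of that group's assignment.
- On the coordinate belonging to $J$, put $\mathrm{in}=t$ and $\mathrm{out}=0$.
- On all other coordinates, put $\mathrm{in}=0$ and $\mathrm{out}=t$.

Two options for the same $J$ cannot occur in a selection. Two options for different sets satisfy the dominance condition exactly when they agree on their shared groups. A selection therefore chooses one option for each $J$, consistently. Every clause is contained in some $J$, so a selection exists exactly when the formula is satisfiable.

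If there are at most $\ell$ options, decide this directly. Otherwise apply version (a) or (b) of Proposition 1 with $x=0$. The instance is resolvable exactly when the formula is satisfiable. Since $a=\ell t$ is constant,

$$(t+1)^w\le2^NN^{O(1)},\qquad n\le\ell\,2^{\kappa\lceil N/h\rceil}.$$

**Running time.** Suppose these instances can be decided in time $(t+1)^{(1-\delta)w}\,\mathrm{poly}$ for some $0<\delta<1$. Including the construction, satisfiability is then decided in time

$$2^{(1-\delta)N+c_0\kappa N/h}N^{O(1)},$$

where $c_0$ depends only on the degrees of the algorithm and of the construction. Choose $h>\kappa$ with $h\ge2c_0\kappa/\delta$. The time becomes $2^{(1-\delta/2)N}N^{O(1)}$ for every $\kappa$, contradicting SETH.

For part 1, use version (a) with $t=s+1$, and define $\delta$ by $(s+2)^{1-\delta}=s+2-\varepsilon$.

For part 2, put $\delta=\varepsilon/2$ and choose $h$ as above, which fixes $\ell$. Version (b) has $b+2=(\ell+1)t+4\le(\ell+4)(t+1)$. A sufficiently large constant $t$ gives $(b+2)^{1-\varepsilon}\le(t+1)^{1-\delta}$. The final assertion follows from $\nu\le b+2$. □

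### C.2 Protection

*Proof of the lower bounds in Theorem 3.* Put $t=\beta-1$ for part 1 and $t=\mu-1$ for part 2. Since $a\ge2$, we have $t\ge1$.

**Names and options.** Let $\mathcal G$ be a graph with ordered vertices and at least one edge. Introduce names $v^-,v^+$ for each vertex $v$, and one name for each edge. Let $N$ be the number of names. Assign them distinct vectors from one level of $\{0,\dots,t\}^k$, with $k$ as small as possible. Applying (5) in dimension $k-1$ gives

$$(t+1)^k/\sqrt k=O(N). \tag{6}$$

In particular, the vectors can be listed in polynomial time.

Write an option as a pair (in, out), and set $\ell=2$. For each vertex $v$ in order, first list $(v^-,v^+)$. Then, for every edge $e=\{v,v'\}$ with $v<v'$, list $(v^+,e)$ followed by $(e,v'^-)$.

Two options form a selection exactly when the earlier one's out-name equals the later one's in-name. The selections are therefore the consecutive pairs in the sequences

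$$(v^-,v^+),\quad(v^+,e),\quad(e,v'^-),\quad(v'^-,v'^+).$$

They form the graph $\mathcal G'$ obtained by subdividing every edge of $\mathcal G$ twice. Subdividing an edge twice raises the vertex-cover number by exactly one (Poljak, 1974). Hence $\mathrm{vc}(\mathcal G')$ determines $\mathrm{vc}(\mathcal G)$.

**The instance.** For part 1, apply Proposition 1(a) with slack $s$ and $x=a-2t$. This is permitted because $t\le s+1$ and $2t\le a$. For part 2, apply Proposition 1(c) with $x=a-t$. In both cases the edit budget is the prescribed $a$.

Protecting one field in each gate of a vertex cover of $\mathcal G'$ blocks every successful record. A minimum protection thus has size at most $n$, so it leaves at least $x$ spare fields unprotected. It must therefore meet a gate of every selection. Its size is exactly $\mathrm{vc}(\mathcal G')$.

The instance has size polynomial in $N$ and width $k+O(1)$. By (6), an algorithm running in time $2^{o((t+1)^w/\sqrt w)}\,\mathrm{poly}$ would solve Vertex Cover in time $2^{o(N)}$. This contradicts ETH. □

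## D Protection at Width Four

*Proof of Theorem 4.* At fixed width, Theorem 1 checks a proposed protection in polynomial time. This gives membership in NP.

For every fixed $h\ge3$ and $\varepsilon>0$, minimum vertex cover in $h$-uniform hypergraphs is NP-hard to approximate within $h-1-\varepsilon$ (Dinur et al., 2005). We give a polynomial reduction for each fixed $h$ that preserves the optimum exactly. Let the vertices be $1,\dots,n$. We may assume that there are at least two edges. Put $\ell=h+1$.

**Numbers.** Call every vertex and every edge an *item*. Define the item values and a target by

$$c_v=\sum_{i=1}^h v^i\,(hn^h+1)^{i-1},\qquad T=3h\max_v c_v,\qquad c_e=T-\sum_{v\in e}c_v.$$

All values lie in $[1,T-1]$, and $T=n^{O(h^2)}$.

In base $hn^h+1$, the digits of a sum of $h$ vertex values are the first $h$ power sums of those vertices. By Newton's identities, the sum determines the vertices. Any $\ell$ vertex values sum to less than $T$, while any two edge values sum to more than $T$. Hence $\ell$ distinct items sum to $T$ exactly when they are an edge together with its vertices.

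**Fields.** An item of value $c$ receives a block of consecutive fields, of which $2c$ are red and $2T-c$ are blue. Let $R$ be the set of all red fields. Put

$$L=|R|-2T+\ell,\qquad a=2\ell T+T,\qquad b=L+a-\ell-1.$$

Let $N\ge\ell+1$ be the number of items. One edge and its vertices contribute $2T$ red fields, and each other item contributes at least two. Thus $L\ge2(N-\ell)+\ell>N$. Add $L-N$ blocks, each consisting of one blue field, and place one of them first. There are now $L$ blocks.

**Worlds.** Give label zero to the indicator vector of $R$ and to every *transversal*, meaning a word with exactly one 1 in each block. Give every other word label one.

The first bit is one in every transversal and zero in the indicator of $R$. After reading it, the program therefore needs to run only one of the two tests. The transversal test uses two nodes, recording whether the current block has received its 1. Comparison with the indicator of $R$ uses one node. A failed test enters an absorbing node of label one. The width is four.

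Take $o_0=0^r$ and $E=[r]$. The center is itself a label-one world, and $a\le b$. Transversals are at distance $L\le b$. The instance is therefore valid, and by Lemma 1 it suffices to consider deletions.

**Successful deletions.** Suppose $D$ meets $\tau$ blocks. The nearest transversal is at distance $|D|+L-\tau$ from $o^D$. The indicator of $R$ is at distance $|R|+|D\setminus R|$. Hence $D$ is successful exactly when

$$|D|\le a,\qquad |D|-\tau\ge a-\ell,\qquad |D\setminus R|\ge2\ell T-T. \tag{7}$$

The first two inequalities give $\tau\le\ell$. If $D$ met fewer than $\ell$ item blocks, it would contain at most $2(\ell-1)T+1$ blue fields, violating the third. So $D$ meets exactly $\ell$ blocks, all belonging to items. The second inequality then forces $|D|=a$.

Let $\Sigma$ be the sum of these items' values. Their blocks contain $2\ell T+\Sigma$ fields, so $|D|=a$ gives $\Sigma\ge T$. They contain $2\ell T-\Sigma$ blue fields, so the third inequality gives $\Sigma\le T$. Therefore $\Sigma=T$, and $D$ is the whole union of these blocks. Conversely, every union of $\ell$ item blocks with value sum $T$ satisfies (7).

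**Protection.** The successful deletion sets are thus exactly the unions of an edge's block with the blocks of its vertices. A vertex cover gives a protection by choosing one field from each of its blocks.

Conversely, take any protection. For each protected field in a vertex block, choose that vertex. For each protected field in an edge block, choose any vertex of that edge. The chosen vertices form a cover no larger than the protection. The two optima are equal, and taking $h$ large excludes every constant approximation factor. □
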